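# Quadratic Knapsack and Unrelated Machine Scheduling: Under ETH, the Treewidth of the Smith Orders Almost Determines the Exponent of an FPTAS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a quadratic knapsack problem in which each of $m$ machines orders $n$ jobs by its own Smith ratios. It contains the minimization of total weighted completion time on unrelated machines. The relative arrangement of the $m$ orders, called the pattern, defines a graph of some treewidth $t$. We give a $(1+\varepsilon)$-approximation algorithm that performs $(mn/\varepsilon)^{O(t)}$ operations. Our main result is that, under the Exponential Time Hypothesis (ETH), this exponent is almost optimal for every individual pattern with sufficiently large $t$. Even for the scheduling problem, which has no knapsack constraint, any fully polynomial-time approximation scheme (FPTAS) or pseudopolynomial algorithm for that pattern needs exponent at least $t^{1-o(1)}$. Hence, under ETH, a family of patterns admits an FPTAS if and only if its treewidth is bounded.

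**Keywords** Quadratic knapsack · Unrelated machines · Total weighted completion time · Treewidth · FPTAS · Exponential Time Hypothesis

## 1 Introduction

The subject of this paper is the quadratic program

$$
\begin{aligned}
\text{Minimize}\quad & Z=\sum_{i=1}^m\ \sum_{j<k:\ x_j=x_k=i}\min\{w_jp_{ik},\,w_kp_{ij}\}+\sum_{j=1}^n\mu_{x_jj}\\
\text{Subject to}\quad & \sum_{j=1}^n\alpha_{x_jj}\le A,\qquad x_j\in\{1,\dots,m\},\quad j\in N=\{1,\dots,n\}.
\end{aligned}\tag{1}
$$

We assume that $m\ge2$, that $w_j$ and $p_{ij}$ are positive integers, and that $\mu_{ij}$, $\alpha_{ij}$ and $A$ are non-negative integers. We refer to (1) as the *Unrelated Quadratic Knapsack Problem*, or problem (UQKP). The equation $x_j=i$ means that job $j$, of weight $w_j$, goes to machine $i$, where it takes $p_{ij}$ time units. Its *Smith ratio* on that machine is $r_{ij}=p_{ij}/w_j$.

Two special cases motivate the model. The first has $m=2$ and $p_{1j}=p_{2j}$. This is the symmetric quadratic knapsack problem of Kellerer and Strusevich [12] with the items numbered by their ratios, the form in which it describes a machine with a non-availability interval. They design an FPTAS, assuming that a constant-ratio solution is available, and Xu [20] removes that assumption. Kellerer and Strusevich close by asking which conditions make an FPTAS possible for quadratic knapsack problems.

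The second case has $\mu_{ij}=w_jp_{ij}$ and no knapsack constraint. By Smith's rule [18], each machine should process its jobs in non-decreasing order of their ratios. Thus (1) becomes problem $R||\sum w_jC_j$ of minimizing total weighted completion time on unrelated machines.

The algorithms of [12, 20] scan the jobs in a single order that suits both machines. We ask how far the orders may disagree before an FPTAS ceases to exist, and what a given disagreement costs. An FPTAS is an algorithm that finds a feasible solution of value at most $1+\varepsilon$ times the optimum in time $O((|\mathcal I|/\varepsilon)^\gamma)$, where $|\mathcal I|$ is the input length. We call $\gamma$ its *exponent*.

Let $v_i(j)$ be the rank of $r_{ij}$ among the $k_i$ distinct ratios on machine $i$, listed in increasing order. The *pattern* of an instance is the set

$$\Pi=\{(v_1(j),\dots,v_m(j)) : j\in N\}.$$

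Any number of jobs may share a point of $\Pi$, so each pattern describes infinitely many instances. The graph $G(\Pi)$ has the vertices $(i,a)$ for $1\le i\le m$ and $1\le a\le k_i$, and two kinds of edges:

- *order edges* join $(i,a)$ to $(i,a+1)$, and form one path for each machine;
- *job edges* join $(i,v_i)$ to $(i',v_{i'})$ for all $v\in\Pi$ and $i\ne i'$.

The *width* $t$ of $\Pi$ is the treewidth $\operatorname{tw}(G(\Pi))$. Each job defines a clique, so $t\ge m-1$. If all machines rank the jobs alike, then $t\le m$. If all machines but one have at most $k$ distinct ratios, then $t\le(m-1)k+1$. For $\Pi=\{1,\dots,k\}^m$ we have $(m-1)k\le t<mk$.

We show that problem (UQKP) has an FPTAS with exponent $O(t)$. Our main result is an almost matching lower bound. Put

$$h(t)=2^{\sqrt{\log t\,\log\log t}}=t^{o(1)},$$

with logarithms to base 2. Assuming ETH, there are absolute constants $C$ and $t_0$ such that *for every $m\ge 2$ and every pattern of width $t\ge t_0$, problem $R||\sum w_jC_j$ restricted to that pattern has no FPTAS with exponent $t/h(t)^C$.* Under ETH, this settles the question of Kellerer and Strusevich for every subclass of (1) that is defined by the Smith orders.

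The upper bound uses the familiar trimming technique [17, 19]. The lower bound starts from Marx's theorem on constraint satisfaction [14, 6] and has to overcome three obstacles. First, our reduction can use an order edge either to check a condition or to transmit a value, but not for both. We therefore prove that all order edges can be deleted or contracted while almost all of the treewidth survives. Second, weight that leaves one machine arrives on another, so values must travel along cycles. For this we use the sparse cycle bases of Freedman and Hastings [7]. Third, the scheduling objective has no adjustable linear terms. We create them by perturbing the weights.

Section 2 presents the approximation scheme. Section 3 contains the graph theory, and Sect. 4 reviews the related scheduling results and proves the lower bound. Open questions are collected in Sect. 5.

## 2 Unrelated Quadratic Knapsack Problem

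In this section we replace the scan of a single order by a traversal of a tree. We first identify the states and then reduce their number.

### 2.1 Dynamic Programming

A tree-decomposition of $G(\Pi)$ of width $t$ can be found in $(mn)^{O(t)}$ time [3]. The clique of each job lies in some bag. Attach to that bag a new leaf for the job, carrying a copy of the bag. Root the tree, and make it binary by duplicating bags.

With each node associate the set of jobs whose leaves lie in its subtree. The distinct non-empty sets form a family $\mathcal S$ with $2n-1$ members. It contains $N$ and all singletons, and each member other than a singleton is the disjoint union of two members, its *children*.

Fix $S\in\mathcal S$ and the bag $X$ of a node associated with $S$. A *zone* is either a single vertex of $X$ or a maximal subpath of a machine path that avoids $X$. There are at most $m+2|X|\le3(t+1)$ zones.

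For an assignment $y$ of the jobs of $S$, let $Z_S(y)$ be the sum of the terms of (1) that involve only these jobs. For a zone $z$ of machine $i$, let $W_z(y)$ and $P_z(y)$ be the total weight and total processing time of the jobs $j\in S$ with $y_j=i$ and $(i,v_i(j))\in z$. The *state* of $y$ consists of $Z_S(y)$ and all values $W_z(y)$ and $P_z(y)$.

**Lemma 1** *Let $y,y'$ be assignments of $S$, and let $\delta\ge0$. If the state of $y'$ is componentwise at most $1+\delta$ times the state of $y$, then $Z(y',\bar y)\le(1+\delta)Z(y,\bar y)$ for every assignment $\bar y$ of $N\setminus S$.*

*Proof* A zone that avoids $X$ is connected, so it cannot contain both a vertex of a job in $S$ and a vertex of a job outside $S$. A zone in $X$ corresponds to a single ratio. Hence, for each zone $z$ of machine $i$ and each $k\notin S$, the jobs of $S$ in $z$ have ratios that are all at most $r_{ik}$ or all at least $r_{ik}$. It follows that

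$$Z(y,\bar y)=Z_S(y)+Z_{N\setminus S}(\bar y)+\sum_{k\notin S}\ \sum_{z\text{ on machine }\bar y_k}\min\{w_kP_z(y),\,p_{\bar y_kk}W_z(y)\}.$$

All terms are non-negative, and replacing $y$ by $y'$ increases each of them by a factor of at most $1+\delta$. ∎

### 2.2 FPTAS

Let $0<\varepsilon\le1$. The *knapsack size* of an assignment $y$ of $S$ is $\sum_{j\in S}\alpha_{y_jj}$.

**Algorithm Trim**

1. Compute $\mathcal S$ and put $\delta=\varepsilon/(4n)$.
2. Process the sets $S\in\mathcal S$, children first:

   (a) If $S$ is a singleton, its candidates are its $m$ assignments. Otherwise they are all unions of two stored assignments, one for each child.

   (b) Scan the candidates in non-decreasing order of knapsack size. Store a candidate unless the state of an assignment already stored for $S$ is componentwise at most $1+\delta$ times its own.
3. Return the best feasible assignment stored for $N$.

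**Theorem 1** *For a feasible instance of problem (UQKP) whose pattern has width $t$, Algorithm Trim finds a $(1+\varepsilon)$-approximate solution with $(mn/\varepsilon)^{O(t)}$ arithmetic operations and comparisons on numbers of polynomial length.*

*Proof* Start from an optimal solution and modify it as the sets are processed. When $S$ is reached, the restrictions of the current solution to the children of $S$ are stored, so its restriction to $S$ is a candidate. If this candidate is rejected, replace it by the stored assignment responsible for the rejection. The scanning order preserves feasibility, and Lemma 1 bounds the loss by a factor of $1+\delta$. We end with a stored feasible solution within a factor $(1+\delta)^{2n}\le1+\varepsilon$ of the optimum.

Each positive component of a state is a sum of at most $n^2$ numbers from a list of $O(mn^2)$ numbers, namely the weights, the processing times and the terms of (1). It thus lies between some listed number and $n^2$ times that number. Consequently it falls into one of $(mn/\varepsilon)^{O(1)}$ intervals $[(1+\delta)^s,(1+\delta)^{s+1})$. Regard $\{0\}$ as one more interval. By Step 2(b), two assignments stored for the same set cannot have the same intervals in all $O(t)$ components. This bounds the number of stored assignments, and hence the running time. ∎

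## 3 Splitting the Orders into Blocks

A *block partition* splits each machine path of $G(\Pi)$ into subpaths, called *blocks*. Its *block graph* has the blocks as vertices, and two blocks are adjacent if a job edge joins them. The block graph is a minor of $G(\Pi)$ in which every order edge has been deleted or contracted. In this section we show that some block graph retains almost all of the treewidth. For two strict orders, $G(\Pi)$ is a close relative of the incidence graph of a permutation, whose treewidth Ahal and Rabinovich [2] use in pattern matching.

A graph is *subcubic* if its degrees are at most 3. A vertex of degree 3 is a *fork*. If all degrees are 2 or 3, the edges split into *links*, the maximal trails whose inner vertices have degree 2. A cycle that uses an edge of a link uses the whole link. Cycle spaces are taken over $GF(2)$, and $\dim E'$ denotes the dimension of the cycle space of the subgraph with edge set $E'$.

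We need two published results and some elementary facts.

**(F1)** (Chekuri and Chuzhoy [5]) Every graph of sufficiently large treewidth $t$ has a subcubic subgraph with at most $t^5$ forks and treewidth at least $t/\log^{O(1)}t$.

**(F2)** The branchwidth of a 2-connected graph equals that of its cycle matroid [8, 15], and its treewidth plus one is at most $3/2$ times its branchwidth [16]. Explicitly, suppose that the edges $E$ of a 2-connected graph $H$ are the leaves of a subcubic tree, and that every tree edge splits them into sets $E_1,E_2$ with $\dim E-\dim E_1-\dim E_2\le b$. Then $\operatorname{tw}(H)+1\le\frac32(b+1)$.

**(F3)** A graph of treewidth at least 3 has a 2-connected subgraph of the same treewidth, and its treewidth is unchanged when vertices of degree 2 are suppressed.

**(F4)** Let each vertex $u$ of $H$ be given a non-empty connected vertex set $Q_u$ of a graph $H'$. Suppose that the sets of adjacent vertices intersect or are joined by an edge, and that no vertex of $H'$ is in more than $s$ sets. Then $\operatorname{tw}(H)+1\le s(\operatorname{tw}(H')+1)$. To see this, replace each bag $X$ of a decomposition of $H'$ by $\{u:Q_u\cap X\neq\emptyset\}$.

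### 3.1 Cycle Bases

For $\nu\ge4$ define

$$g=2\lceil\log\nu\rceil,\qquad c=\lceil g\ln(2\nu)\rceil,\qquad d=gc+1.\tag{2}$$

Part (i) of the next lemma, with its proof, is the decongestion lemma of Freedman and Hastings [7]. We repeat their construction because we also need part (ii).

**Lemma 2** *Let $H$ be a 2-connected subcubic graph with at most $\nu$ forks. Its cycle space has a basis $\mathcal C$ consisting of cycles such that*

(i) *each edge lies on at most $c$ cycles of $\mathcal C$;*

(ii) *$\mathcal C$ can be colored with $d$ colors so that cycles with a common vertex have different colors.*

*Proof* Start with $H$ and repeat the following step. Remove vertices of degree at most 1 as long as possible, and stop if nothing is left. Otherwise the current graph has a cycle formed by at most $g$ of its links. Indeed, either a component is a cycle, or the links form a cubic multigraph on at most $\nu$ vertices, in which breadth-first search finds a cycle of length at most $g$. Add this cycle to $\mathcal C$, and delete one of its links, chosen uniformly at random.

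Each step lowers the dimension of the cycle space by one, and the deleted link lies on no later cycle. Hence $\mathcal C$ is a basis.

Whenever an edge lies on the chosen cycle, it is deleted with probability at least $1/g$. It therefore lies on more than $c$ cycles with probability at most $(1-1/g)^c\le1/(2\nu)$. The graph $H$ has at most $3\nu/2$ links, so (i) holds with positive probability. Fix such an outcome.

In a subcubic graph, two cycles with a common vertex have a common edge. A cycle that meets $C\in\mathcal C$ and is chosen after it must therefore contain one of the at most $g$ links that formed $C$. There are at most $gc$ such cycles. Greedy coloring in reverse order gives (ii). ∎

The *intersection graph* $I$ of $\mathcal C$ has vertex set $\mathcal C$, and two cycles are adjacent if they share an edge.

**Lemma 3** *For $H$ and $\mathcal C$ as in Lemma 2, $\operatorname{tw}(H)+1\le\frac32(\operatorname{tw}(I)+2)$.*

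*Proof* Take an optimal tree-decomposition of $I$. The cycles through an edge $e$ of $H$ form a clique, so they lie in one bag. Attach there a leaf for $e$ with a copy of that bag. Make the tree subcubic by duplicating bags, and prune the branches that contain no such leaf.

Consider the split $(E_1,E_2)$ defined by a tree edge. A cycle of $\mathcal C$ that meets both $E_1$ and $E_2$ belongs to the bags at both ends of this tree edge. So all but at most $\operatorname{tw}(I)+1$ basis cycles lie inside $E_1$ or inside $E_2$. This gives $\dim E-\dim E_1-\dim E_2\le\operatorname{tw}(I)+1$, and (F2) applies. ∎

### 3.2 Cutting Long Paths

Contracting a path with many forks can destroy treewidth, so such paths must be cut first. The next lemma cuts most of them at once and provides a detour for every cut.

**Lemma 4** *Let $H$ be a 2-connected subcubic graph with at most $\nu$ forks, and let $K\ge8$ be divisible by 4. Let $\mathcal P$ be a family of vertex-disjoint paths in $H$, each of which contains exactly $K$ forks and has forks as its ends. Then there is a set $F$ of edges of these paths that meets all but at most $16c^2|\mathcal P|/K$ of them and satisfies*

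$$\operatorname{tw}(H)+1\le3c\,(\operatorname{tw}(H-F)+1).$$

*Proof* Call the paths of $\mathcal P$ *pieces*. Each consists of $K-1$ links. Let $\mathcal C$ be the basis from Lemma 2.

Take any $s$ pieces, and let $E'$ be their edge set. We claim that at least $sK/4$ cycles of $\mathcal C$ meet $E'$. The restriction of the cycle space of $H$ to $E'$ is the cycle space of the multigraph obtained by contracting all other edges. When each link of the $s$ pieces is replaced by one edge, this multigraph has $s(K-1)$ edges. Its vertices are the components of $H-E'$ that contain forks of these pieces.

At most $2s$ of these components contain an end of one of the $s$ pieces. An inner fork of a piece has exactly one edge outside $E'$. This edge is not a bridge, so the component of the fork contains a second fork of the $s$ pieces. The multigraph thus has at most $2s+s(K-2)/2$ vertices, and its cycle space has dimension at least

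$$s(K-1)-s(K/2+1)\ge sK/4.$$

The restrictions of the cycles of $\mathcal C$ span this space, and the claim follows.

By Hall's theorem, we can give each piece $K/4$ basis cycles that share an edge with it, with no cycle given to two pieces. For each of these cycles, fix one link that it shares with its piece. Now let every piece choose one of its cycles, uniformly and independently, and *mark* the corresponding link. A given link lies on at most $c$ cycles, so it is marked with probability at most $4c/K$.

A piece *fails* if its chosen cycle contains a link marked by another piece. Let $\ell(C)$ be the number of links of pieces on a cycle $C$. Then $\sum_{C\in\mathcal C}\ell(C)\le cK|\mathcal P|$. By independence, the expected number of failing pieces is at most

$$\sum_{C\in\mathcal C}\frac4K\,\ell(C)\,\frac{4c}K\le\frac{16c^2|\mathcal P|}{K}.$$

Fix an outcome with at most this many failures. Let $F$ contain one edge from the marked link of each piece that does not fail.

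Each $e\in F$ now has its own cycle $C_e\in\mathcal C$ that contains no other edge of $F$. Assign $e$ to one of its ends. Let $Q_u$ consist of $u$ and the vertices of the cycles $C_e$ with $e$ assigned to $u$. These sets are connected in $H-F$, and they satisfy the adjacency condition of (F4). A vertex lies on at most $3c/2$ basis cycles, so it belongs to at most $1+3c/2\le3c$ sets. Applying (F4) completes the proof. ∎

**Theorem 2** *Every pattern of sufficiently large width $t$ has a block partition whose block graph has treewidth at least $t/h(t)^{O(1)}$. All constants are independent of the pattern and of $m$.*

*Proof* Write $h=h(t)$ and take $\nu=t^5$ in (2), so that $c=O(\log^2t)$. By (F1) and (F3), $G(\Pi)$ has a 2-connected subcubic subgraph $H_0$ with at most $\nu$ forks and treewidth at least $t/\log^{O(1)}t$. We construct 2-connected graphs $H_0\supseteq H_1\supseteq\dots\supseteq H_R$, where

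$$R=\lfloor\log\nu/\log h\rfloor+1=O\big(\sqrt{\log t/\log\log t}\big).$$

A *segment* of $H_r$ is a component of the graph formed by its vertices and its order edges. It is a subpath of a machine path. Let $K_0$ be the least power of 2 that is at least $16c^2h$, and put $K_r=2^rK_0$.

Along each segment of $H_r$, divide the forks into consecutive groups of $K_r$, with one smaller group left at the end. The subpaths spanned by the full groups form the family $\mathcal P_r$. Apply Lemma 4 to this family, and let $H_{r+1}$ be a 2-connected subgraph of $H_r-F$ of the same treewidth. The $R$ rounds together lose a factor of at most $(3c)^R=h^{O(1)}$. For large $t$, all treewidths therefore remain at least 3, and (F3) is applicable throughout.

We next bound $|\mathcal P_{r+1}|$. A segment of $H_{r+1}$ is a subpath of a segment of $H_r$, and its forks are forks of $H_r$. Suppose that it contains exactly $u$ whole pieces of $\mathcal P_r$. None of these meets $F$. Its remaining forks lie in at most two groups, each contributing fewer than $K_r$. So it has fewer than $(u+2)K_r$ forks and yields at most $u$ pieces of $\mathcal P_{r+1}$. Hence

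$$|\mathcal P_{r+1}|\le16c^2|\mathcal P_r|/K_r\le|\mathcal P_r|/h.$$

Since $|\mathcal P_0|\le\nu<h^R$, the family $\mathcal P_R$ is empty. Every segment of $H_R$ thus has fewer than $K_R=h^{O(1)}$ forks.

Take as blocks the segments of $H_R$ and the remaining single vertices of $G(\Pi)$, and let $B$ be the block graph. In $H_R$, repeatedly contract an order edge that has an end of degree 2. By (F3), this preserves the treewidth, and it leaves at most $K_R$ vertices in each segment. Mapping each vertex to its block, we obtain $\operatorname{tw}(H_R)+1\le K_R(\operatorname{tw}(B)+1)$ from (F4). ∎

## 4 Scheduling on Unrelated Machines

In this section we prove the lower bound for problem $R||\sum w_jC_j$. It then also holds for problem (UQKP).

We begin with the closest earlier results. For a fixed number $m$ of identical machines, Lawler and Moore [13] solve the problem in $O(nP^{m-1})$ time, where $P$ is the total processing time, and Sahni [17] gives an FPTAS. Jansen et al. [11] show that, under ETH, bin packing with $m$ bins and unary sizes needs exponent $\Omega(m/\log m)$. Bringmann, Dürr and Węgrzycki [4] prove that the exponent $m-1$ of Lawler and Moore is optimal under the Strong ETH. For identical machines, their bound is sharper than ours. For unrelated machines, there is a polynomial-time approximation scheme when $m$ is fixed [1], and the problem is APX-hard when $m$ is part of the input [9].

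The bounds of [4, 11] grow with the number of machines. Ours also grows with the disagreement between the orders, and it holds for each pattern separately. We use two devices that appear in those papers: writing vectors as digits of job sizes [11], and separating scales by nearly equal Smith ratios [4].

If $N_i$ is the set of jobs on machine $i$, the objective satisfies

$$2Z=\sum_{i=1}^m\Big(\sum_{j,k\in N_i}w_jw_k\min\{r_{ij},r_{ik}\}+\sum_{j\in N_i}w_j^2r_{ij}\Big),\tag{3}$$

where the first inner sum runs over ordered pairs, including $j=k$. The *unary size* of an instance is $U=\sum_j(w_j+\sum_ip_{ij})$.

In Sects. 4.1 and 4.2, a pattern $\Pi$ and a block partition are fixed. Multiplicative constants may depend on them, and hence on $m$. Constants in exponents are absolute.

### 4.1 Loading the Blocks

A *loading instance* consists of jobs and targets. Each job $j$ has a positive integer size $s_j$, a point $v(j)\in\Pi$ and two *admissible* machines. Each block $\beta$ has a non-negative integer target $T_\beta$, and $\sum_\beta T_\beta=\sum_js_j=:\Lambda$. Let $T_i$ be the sum of the targets on machine $i$. The instance is required to have the following property.

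**(P)** If an assignment gives every machine $i$ total size $T_i$, then it puts every job on an admissible machine.

A job $j$ assigned to machine $i$ loads the block that contains $(i,v_i(j))$. A *solution* is an assignment in which each block $\beta$ receives total size exactly $T_\beta$.

**Lemma 5** *Deciding whether a loading instance has a solution reduces, in time polynomial in $\Lambda$, to solving one instance of $R||\sum w_jC_j$ that has pattern exactly $\Pi$ and unary size polynomial in $\Lambda$. The degrees of both polynomials are absolute constants.*

*Proof* We construct an objective with two scales. The leading term fixes the machine totals. The second term measures the deviation of the blocks from their targets.

*Construction.* Let $k=\max_ik_i$. Give the $s$-th block of machine $i$ the *level* $s+(m-i)k$. Let $\lambda_{ij}$ be the level of the block that contains $(i,v_i(j))$.

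Put $L=2m^2$, and let $\Omega>L\Lambda+2m^2$ be an integer to be fixed below. The given jobs are called *ordinary* and receive nominal weights $a_j=Ls_j$. For $l=1,\dots,m$, add two *anchors* $l^+$ and $l^-$ with nominal weights

$$a_{l^+}=(3m+l)\Omega,\qquad a_{l^-}=(3m-l)\Omega-LT_l+l.$$

All anchors are placed at one arbitrary point of $\Pi$. Their levels on the $m$ machines satisfy $\lambda_1^0>\dots>\lambda_m^0$.

For an assignment $x$ and $1\le b\le mk$, define

$$D_i=\sum_{j\in N_i}a_j-6m\Omega,\qquad Y_{ib}=\sum_{j\in N_i:\ \lambda_{ij}\ge b}a_j.$$

The intended value of $Y_{ib}$ is

$$Y^*_{ib}=L\sum_{\beta\text{ on machine }i,\text{ of level}\ge b}T_\beta+[\,b\le\lambda_i^0\,]\,(a_{i^+}+a_{i^-}),$$

where the bracket is 1 if the condition holds and 0 otherwise. For every job put

$$\ell_{ij}=a_j^2\lambda_{ij}+2a_j\sum_{b\le\lambda_{ij}}Y^*_{ib}.$$

Let $u_j=0$ for the anchors. For an ordinary job with admissible machines $i<i'$, let $u_j=(\ell_{ij}-\ell_{i'j})/(2(i'-i))$, so that

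$$\ell_{ij}+2iu_j=\ell_{i'j}+2i'u_j=:\bar\ell_j.\tag{4}$$

For a small $\eta>0$, the actual weights and ratios are

$$w_j=a_j+\eta u_j,\qquad r_{ij}=1+\eta\lambda_{ij}.$$

Substitute these values into (3). The sums $\sum_iD_i$, $\sum_ju_j$ and $\sum_jw_j^2$ do not depend on $x$. Hence

$$2Z=Z_0+\sum_iD_i^2+\eta\Phi+\rho,\tag{5}$$

where $Z_0$ is a computable number independent of $x$, the remainder $\rho$ consists of terms of order $\eta^2$ and $\eta^3$, and

$$
\begin{aligned}
\Phi&=\sum_{i,b}Y_{ib}^2+\sum_j\big(a_j^2\lambda_{x_jj}+2D_{x_j}u_j\big)\\
&=\sum_{i,b}(Y_{ib}-Y^*_{ib})^2-\sum_{i,b}(Y^*_{ib})^2+\sum_j\big(\ell_{x_jj}+2D_{x_j}u_j\big).
\end{aligned}\tag{6}
$$

*The leading term.* Call an assignment *balanced* if there is a permutation $\sigma$ such that each machine $i$ holds the two anchors with index $\sigma(i)$ and ordinary jobs of total size $T_{\sigma(i)}$. In this case $D_i=\sigma(i)$, so $\sum_iD_i^2=\sum_ll^2$. We claim that every other assignment has $\sum_iD_i^2\ge\sum_ll^2+1$.

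Suppose that $\sum_iD_i^2\le\sum_ll^2$. Then $|D_i|\le m^2$ for all $i$. The nominal load of a machine differs by at most $L\Lambda+m^2$ from $\Omega$ times the sum of the coefficients $3m\pm l$ of its anchors. By the choice of $\Omega$, these coefficients sum to $6m$. They are distinct and lie in $[2m,4m]$, so the machine holds exactly one pair $l^+,l^-$ and no other anchor. Therefore

$$D_i=L\Big(\sum_{j\in N_i\text{ ordinary}}s_j-T_l\Big)+l.$$

Since $L>m^2+m$, the expression in parentheses is zero. The assignment is balanced, as claimed.

*The second term.* Define

$$\Phi^*=-\sum_{i,b}(Y^*_{ib})^2+\sum_i(\ell_{i,i^+}+\ell_{i,i^-})+\sum_{j\text{ ordinary}}\bar\ell_j.$$

Consider first a balanced assignment in which $\sigma$ is the identity. Then $D_i=i$, and by (P) all ordinary jobs are on admissible machines. Equations (4) and (6) give

$$\Phi=\Phi^*+\sum_{i,b}(Y_{ib}-Y^*_{ib})^2.$$

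Taking differences of consecutive values of $b$ shows that the sum vanishes exactly when the ordinary jobs form a solution. Otherwise it is at least 1.

Now consider a balanced assignment with any other $\sigma$. In the following estimates, the constants do not depend on $\Omega$. Both $Y_{ib}$ and $Y^*_{ib}$ equal $6m\Omega\,[b\le\lambda_i^0]+O(\Lambda)$. For an ordinary job, $\ell_{ij}$ and $u_j$ are $O(s_j\Omega)$. For a pair of anchors,

$$\ell_{i,l^+}+\ell_{i,l^-}=\lambda_i^0(90m^2+2l^2)\Omega^2+O(\Lambda\Omega).$$

As $|D_i|\le m$, equation (6) yields

$$\Phi-\Phi^*=2\Omega^2\sum_i\lambda_i^0\big(\sigma(i)^2-i^2\big)+O(\Lambda\Omega).$$

The levels $\lambda_i^0$ are strictly decreasing, so the sum is a positive integer by the rearrangement inequality. Fix $\Omega$ as a sufficiently large constant multiple of $\Lambda$. Then $\Phi\ge\Phi^*+1$ in this case as well.

*The choice of $\eta$.* We now have $\sum_ja_j=O(\Lambda)$ and $\sum_j|u_j|=O(\Lambda^2)$. For every assignment and every $\eta\le1$, it follows that $|\Phi-\Phi^*|=O(\Lambda^3)$ and $|\rho|=O(\eta^2\Lambda^4)$. Let $1/\eta$ be a sufficiently large constant integer multiple of $\Lambda^4$. Then all $w_j$ are positive, $\eta(|\Phi-\Phi^*|+1)\le1$ and $|\rho|\le\eta/3$.

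Put $\theta=Z_0+\sum_ll^2+\eta\Phi^*$. If the loading instance has a solution, then by (5) some assignment has $2Z\le\theta+\eta/3$. If it has none, the cases above show that every assignment has $2Z\ge\theta+2\eta/3$. Multiply the weights by $2\,m!/\eta$ and the ratios by $1/\eta$. All data become polynomially bounded integers, and $Z$ is multiplied by a known factor.

*Restoring the pattern.* At this stage, a job at the point $v$ has ratio $f_i(v_i)$ on machine $i$, where $f_i(a)$ is $1/\eta$ plus the level of the block containing $(i,a)$. Each $f_i$ is non-decreasing. For an integer $\Delta$, multiply all weights by $\Delta$, add a job of weight 1 at every point of $\Pi$, and give each job at $v$ the ratios $\Delta f_i(v_i)+v_i$.

The pattern is now exactly $\Pi$. By (3), an assignment whose restriction to the old jobs had value $Z$ now has a value between $\Delta^3Z$ and $\Delta^3Z+\Delta^2\cdot O(\Lambda^{O(1)})$. For a large enough $\Delta$ polynomial in $\Lambda$, the old optimum is the integer part of the new optimum divided by $\Delta^3$. ∎

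### 4.2 Encoding Constraints

A *binary constraint satisfaction problem* (CSP) on a graph $I$ has a variable with domain $\{1,\dots,q\}$ at each vertex and a set of allowed pairs at each edge. We represent each variable by weight that circulates around a cycle of the block graph.

**Lemma 6** *Let $H$ be a 2-connected subcubic subgraph of the block graph with at most $\nu$ forks. Let $\mathcal C$ be given by Lemma 2, and let $I$ be its intersection graph. Every binary CSP on $I$ reduces to a loading instance with $\Lambda=O(q^{(c+1)(d+10)})$, in time polynomial in this bound.*

*Proof* Orient each edge of $H$ and each cycle of $\mathcal C$ arbitrarily. For $e\in C$, put $\tau(C,e)=1$ if the two orientations agree, and $\tau(C,e)=-1$ otherwise. Let $\chi$ be the coloring of $\mathcal C$ from Lemma 2. Color the edges of $H$ greedily with five colors, so that adjacent edges have different colors.

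We first describe sizes and targets as vectors with five *machine coordinates*, five *counting coordinates* and $d$ *value coordinates*. Let $e$ join a block of machine $i$ to a block of machine $i'$. Define a base vector $\mathbf b_e$ as follows:

- its machine coordinates are the coefficients of the polynomial $(\xi+i)^2(\xi+i')^2$;
- its counting coordinates are 1 at the color of $e$ and 0 elsewhere;
- all its value coordinates are $2q$.

Consider each assignment $(z_C)$ of values to the basis cycles through $e$ that satisfies all constraints among these cycles. If there is none, the CSP is unsatisfiable and we stop. For each such assignment, create two identical jobs. Their vector is $\mathbf b_e$ with $\tau(C,e)z_C$ added in value coordinate $\chi(C)$, for every $C$ through $e$. Their admissible machines are $i$ and $i'$. Their point is a point of $\Pi$ that gives rise to a job edge between the two ends of $e$.

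Let $\mathbf t_e$ be the sum of the vectors of all jobs of $e$. The target of a block $\beta$ is

$$\sum_{e\text{ with head }\beta}\mathbf b_e+\sum_{e\text{ with tail }\beta}(\mathbf t_e-\mathbf b_e).$$

It is non-negative, because every edge has at least two jobs and all value coordinates of a job are at least $q$. The targets and the job vectors have the same sum. There are $O(q^c)$ jobs, so some integer $M=O(q^{c+1})$ exceeds every coordinate of this sum. Read all vectors as integers in base $M$. No carries occur, and $\Lambda<M^{d+10}$.

To verify (P), evaluate at $\xi=-l$ the polynomial stored in the machine coordinates. The total target of machine $l$ gives zero. A job with admissible machines $i,i'$ gives $(i-l)^2(i'-l)^2$, which is positive unless $l\in\{i,i'\}$. So a machine that meets its total target holds only jobs for which it is admissible.

It follows that, in a solution, each job of $e$ loads an end of $e$. The counting coordinates then hold if and only if exactly one job of each edge $e$ loads its head, and in that case the machine coordinates hold too. Let $z_C(e)$ be the values carried by that job. In value coordinate $a$, the load of a block $\beta$ minus its target is

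$$\sum_{e\text{ with head }\beta}\ \sum_{C\ni e:\ \chi(C)=a}\tau(C,e)z_C(e)\ -\sum_{e\text{ with tail }\beta}\ \sum_{C\ni e:\ \chi(C)=a}\tau(C,e)z_C(e).$$

At most one cycle $C$ of color $a$ passes through $\beta$. If there is none, the expression is zero. If $C$ enters $\beta$ by $e$ and leaves by $e'$, the expression equals $z_C(e)-z_C(e')$.

All targets are therefore met exactly when $z_C(e)$ is constant along each cycle $C$. Every constraint concerns two cycles with a common edge, and the jobs of that edge respect it. Hence a solution of the loading instance gives a solution of the CSP. Conversely, given a solution of the CSP, send one matching job of each edge to its head and all other jobs to its tail. ∎

### 4.3 The Lower Bound

ETH [10] asserts that, for some $\delta>0$, no deterministic algorithm decides 3-SAT with $s$ variables in $O(2^{\delta s})$ time. We use Marx's theorem [14] in the version for a fixed graph given by Cohen-Addad et al. [6].

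**(F5)** Under ETH, there is an absolute constant $\kappa>0$ with the following property. For every fixed graph $I$ with $\operatorname{tw}(I)\ge2$, no algorithm decides the binary CSP on $I$ in time $O(q^{\kappa\operatorname{tw}(I)/\log\operatorname{tw}(I)})$.

**Theorem 3** *Assume ETH. There are absolute constants $C$ and $t_0$ such that the following holds for every $m\ge2$ and every pattern $\Pi$ on $m$ machines of width $t\ge t_0$. With $\gamma=t/h(t)^C$, the instances of $R||\sum w_jC_j$ with pattern $\Pi$ admit neither an exact algorithm with running time $O(U^\gamma)$ nor an FPTAS with exponent $\gamma$. The algorithms are deterministic, and they and their hidden constants may depend on $\Pi$.*

*Proof* Theorem 2 gives a block graph $B$ with $t/h(t)^{O(1)}\le\operatorname{tw}(B)\le t$. By (F1) and (F3), $B$ has a 2-connected subcubic subgraph $H$ with at most $\nu=t^5$ forks and treewidth at least $t/h(t)^{O(1)}$. Lemmas 2 and 3 provide a cycle basis of $H$ whose intersection graph $I$ also has treewidth at least $t/h(t)^{O(1)}$. All these objects depend only on $\Pi$, so they can be built into an algorithm.

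Suppose that the instances with pattern $\Pi$ can be solved in time $O(U^{\gamma'})$. By (2), $(c+1)(d+10)=O(\log^5t)$. Lemmas 5 and 6 then decide the binary CSP on $I$ in time $O(q^{O((\gamma'+1)\log^5t)})$, with an absolute constant in the exponent. By (F5), this forces

$$\gamma'+1\ge t/h(t)^{O(1)}.\tag{7}$$

The optimal value is an integer not exceeding $U^2$, and $|\mathcal I|=O(U)$. An FPTAS with exponent $\gamma$, run with $\varepsilon=1/(U^2+1)$, is therefore an exact algorithm with running time $O(U^{3\gamma})$. Either algorithm in the statement thus allows $\gamma'=3\gamma$. For large enough $C$ and $t_0$, this contradicts (7). ∎

**Corollary 1** *Assume ETH, and let $\mathcal F$ be any family of patterns. For the instances with a pattern in $\mathcal F$, the following are equivalent:*

(i) *problem (UQKP) admits an FPTAS;*

(ii) *problem $R||\sum w_jC_j$ admits an FPTAS;*

(iii) *problem $R||\sum w_jC_j$ is solvable in pseudopolynomial time;*

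(iv) *the widths of the patterns in $\mathcal F$ are bounded.*

*Proof* Statement (ii) is a special case of (i), and the choice $\varepsilon=1/(U^2+1)$ turns (ii) into (iii). Since $t/h(t)^C$ tends to infinity, Theorem 3 shows that (iii) implies (iv). Theorem 1 shows that (iv) implies (i). ∎

## 5 Conclusion

For problem (UQKP) and for total weighted completion time on unrelated machines, a pattern of width $t$ admits an FPTAS with exponent $O(t)$. Under ETH, every pattern of large width requires exponent at least $t^{1-o(1)}$. The number of machines and the disagreement between their orders thus affect the exponent through one parameter, up to a factor $t^{o(1)}$. For example, with $m\ge2$ machines and at most $k$ distinct ratios on each, the best exponent under ETH is $(mk)^{1\pm o(1)}$ as $mk$ grows.

The factor $h(t)^{O(1)}$ comes from the repeated use of Lemma 4. All other losses are polylogarithmic, so a polylogarithmic bound in Theorem 2 would determine the exponent up to a polylogarithmic factor. Our classification concerns the subclasses of (1) defined by their patterns. We leave open whether quadratic knapsack problems with arbitrary coefficient matrices have a comparable description.
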